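# Very Justified Envy and the Effect of Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much agents can gain when priority violations of at most $k$ ranks are tolerated. I study one-to-one markets with $n$ objects, $n+1$ agents, and independent, uniformly random preferences and priorities. Without violations, the agents' average assignment rank is known to be of order $n/\log n$. I show that, with high probability, the best average rank is of order $n/(k\log^2 n)$ for every $k$ between $1$ and a small fixed power of $n$. The first tolerated rank is thus worth a factor of order $\log n$, and further gains are only proportional to $k$. The lower bound covers all matchings and holds for $1\le k\le n/\log^4 n$. Consequently, no mechanism can undo the effect of one extra agent without tolerating violations of nearly linear size.

## 1 Introduction

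A planner who assigns school seats or public housing may be willing to overrule a priority when the two applicants are nearly tied. Hamdan (2026) formalizes this idea. An agent has *very justified envy* if she prefers an object to her own and outranks its recipient by more than $k$ places. Call a matching without such envy *$k$-fair*. Hamdan's simulations of balanced random markets suggest that moderate thresholds improve assignment ranks substantially. They use one mechanism, $k$-Threshold Acceptance ($k$-TA), and he notes that they understate what is possible. This leaves open how much a threshold is worth to a planner who uses it optimally.

The question matters most when objects are scarce. In a uniformly random market with $n$ agents and $n$ objects, Deferred Acceptance (DA) gives an average rank of about $\log n$ (Wilson, 1972; Pittel, 1989). With one more agent, every stable matching gives an average rank of order $n/\log n$ (Ashlagi, Kanoria and Leshno, 2017; Pittel, 2019). This loss comes from a long chain of rejections, and one might hope to break the chain by overruling a few near ties.

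Let $R_k$ be the smallest average rank of a $k$-fair matching in a uniformly random market with $n$ objects and $n+d$ agents. The main result is that, for some constant $\varepsilon>0$ and with high probability,
$$R_k=\Theta\!\left(\frac{n}{k\log^2 n}\right)\qquad\text{whenever }1\le k,d\le n^{\varepsilon}.$$

The lower bound holds more widely, whenever $k,d\ge1$ and $kd\le n/\log^4n$ (Proposition 1). It binds every mechanism, even one with full information and unlimited computing power. The upper bound is attained by a randomized polynomial-time algorithm (Proposition 2). For $d=1$, it shows that tolerating violations between *adjacent* agents already improves on every stable matching by a factor of order $\log n$. Finally, for $d=1$ and every $1\le k\le n$, the optimum is $n/k$ up to logarithmic factors (Proposition 3). A polylogarithmic average rank is therefore attainable exactly when $k$ is within a polylogarithmic factor of $n$.

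The following intuition explains the squared logarithm. When the average rank is $n/\lambda$, objects admit agents from roughly their top $\lambda$ priority positions, and a fraction $k/\lambda$ of objects face a near tie. To stop DA at this point, the planner must arrange for some agent to be rejected everywhere. Each near tie lets the planner start a rejection chain. Pushing an agent down twice requires two chains to meet, which typically happens after the chains have touched a fraction $\sqrt{k/\lambda}$ of the market. Excluding an agent takes about $\sqrt{\lambda/k}$ generations of meetings, and each generation doubles the number of chains needed. The market has room for them only if $\sqrt{\lambda/k}=O(\log n)$.

**Related Literature.** The closest work is Ronen, Hess, Belfer, Mauras and Eden (2025). They study DA with "loyalty," which has the same displacement rule as $k$-TA. With one extra agent, they show that its expected average rank is $\Omega(\sqrt n/\log n)$ for $\sqrt n\log n\le k\le n-\sqrt n\log n$. Their bounds concern the output of that algorithm, whereas mine concern the whole set of $k$-fair matchings. The difference is substantial: for $k=n^{\alpha}$ with $1/2<\alpha<1$, Proposition 3 gives a polynomially smaller rank.

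Kanoria, Min and Qian (2020) study how short preference lists weaken the effect of competition. Ashlagi, Braverman and Zhao (2023) study random matchings that become stable after a few participants are removed. Chen, Skowron and Sorge (2019) prove worst-case hardness of welfare optimization under a related, two-sided notion of near stability.

The proofs borrow several ideas. Revealing rankings one proposal at a time goes back to Wilson (1972) and Knuth (1976). Rejecting both parties to a tie appears in Irving's (1994) algorithm for super-stable matchings. Vacancy chains are studied by Blum, Roth and Rothblum (1997). The square root in the intuition above parallels the growth of Pemantle's min-plus tree (Auffinger and Cable, 2017), although no result on that tree is used.

**Outline.** Section 2 gives the model and two lemmas on proposal processes. Section 3 states and proves the results. Section 4 concludes.

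## 2 Model

There are $n$ objects of unit capacity and $N=n+d$ agents, where $1\le d=o(n)$. Every object is acceptable. Preferences and priorities are independent, uniformly random strict rankings. Let $\pi_s(i)\in\{1,\dots,N\}$ be the *position* of agent $i$ in the priority ranking of object $s$, with $1$ the best.

A matching $\mu$ is *$k$-fair* if, whenever $i$ prefers $s$ to $\mu(i)$, object $s$ is assigned to an agent $j$ with
$$\pi_s(j)\le\pi_s(i)+k.$$
This is Hamdan's elimination of very justified envy, and $k=0$ gives stability. A $k$-fair matching assigns every object. Its *average rank* is the mean, over the $n$ matched agents, of the rank of $\mu(i)$ in $i$'s preference list. The minimum over $k$-fair matchings is $R_k$.

**Example 1.** Agents $i_1$ and $i_3$ prefer $s_1$ to $s_2$, and $i_2$ prefers $s_2$ to $s_1$. The priority order is $i_2,i_3,i_1$ at $s_1$ and $i_1,i_2,i_3$ at $s_2$. Under DA, $i_3$ starts a rejection chain that leaves her unmatched and gives the others their second choices. Giving $i_1$ and $i_2$ their first choices violates her priority by one rank. Thus $R_0=2$ and $R_1=1$.

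**Conventions.** An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$, along any sequence $(k,d)$ satisfying the stated assumptions. The letters $c,C$ denote positive absolute constants that may change between occurrences. Within the proofs, they do not depend on the small constant $\varepsilon$. I omit the rounding of large quantities.

If each of a sequence of events has conditional probability at least (or at most) $p$ given the past, their count is stochastically bounded by a binomial variable. I apply Chernoff bounds in this form. When an estimate requires a whp property of the past, the process is understood to be stopped as soon as that property fails.

**Proposal processes.** An agent's *top* consists of her first $n/10$ objects. At each step of a *proposal process*, an agent who has not exhausted her top is selected, using only the history and independent randomness. She proposes to her next object. This reveals the object and her position there. An object may tentatively *hold* one proposer, and agents who are not held are *free*.

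Let $t_i$ and $t_s$ count the proposals made by $i$ and received by $s$. The *cutoff* $x_s$ is the best position revealed at $s$, and is initially infinite. A *cell* is a pair consisting of an object and a position. It is *available* to $i$ if it is unrevealed and $i$ has not tried the object. While all $t_s\le n/5$, a proposal by $i$ lands in each available cell at $s$ with probability
$$\frac{1}{(n-t_i)(N-t_s)}\in\left[\frac1{nN},\frac2{n^2}\right].\tag{1}$$

Time $\tau$ is the number of proposals made so far. Write
$$\Lambda_\tau=n^2/\tau,\qquad \kappa_\tau=\min\{k,\Lambda_\tau/1000\}.$$
For the purposes of the next lemma, a process that stops early is continued arbitrarily.

**Lemma 1 (Cutoffs).** *In any proposal process, whp the following hold at all times $n\log^{3/2}n\le\tau\le n^2/\sqrt{\log n}$.*

*(a) Every object has $\tau/(2n)\le t_s\le2\tau/n$.*

*(b) The cutoffs satisfy $\max_s x_s\le20\Lambda_\tau\log n$ and $\sum_sx_s^2\le Cn\Lambda_\tau^2$, and at most $n/100$ of them are at most $\Lambda_\tau/500$.*

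*Proof.* A step reaches $s$ with probability at most $1/(0.9n)$, which gives the upper bound in (a). The agents who have tried $s$ then account for at most $(2\tau/n)(n/10)=\tau/5$ steps. Every step by an agent who has not yet tried $s$ reaches it with probability at least $1/n$. This gives the lower bound.

The positions revealed at $s$ form an initial segment of a uniformly random permutation, and these permutations are independent across objects. For an integer $y$, the minimum of the first $t$ entries exceeds $y$ with probability at most $e^{-ty/N}$. It is at most $y$ with probability at most $ty/N$. On a dyadic interval $[\sigma,2\sigma]$, part (a) places $x_s$ between the minima for $t=4\sigma/n$ and $t=\sigma/(2n)$. The three claims in (b) follow from a union bound, Chebyshev's inequality and a Chernoff bound, respectively. Each fails with probability $O(1/n)$, and there are $O(\log n)$ intervals. ∎

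**Lemma 2 (Long lists).** *Let $k\le n/\log^4n$, and fix $\tau$ in the range of Lemma 1. Suppose that, up to time $\tau$:*

- *only free agents propose;*
- *outside a set of $o(n)$ objects, a proposer who lowers the cutoff by more than $\kappa_\sigma$ in step $\sigma$ is held;*
- *with at most one exception per agent, a holder in position $r$ is released only by a proposal in position at most $r+\kappa_\tau$.*

*Then the probability that the conclusions of Lemma 1 hold and a given agent makes at least $yn/\Lambda_\tau$ proposals by time $\tau$ is at most $Ce^{-cy}$.*

*Proof.* Call her proposal *strong* if it is held and has position at most $\Lambda_\tau/1000$. By (1) and Lemma 1(b), each of her proposals is strong with conditional probability at least $c\Lambda_\tau/n$. For steps before the range of Lemma 1, use the fact that cutoffs only fall. Except with probability $e^{-cy}$, making $yn/\Lambda_\tau$ proposals therefore entails making at least $c'y$ strong ones, for a constant $c'>0$.

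All but two of these must be followed by a proposal to one of the first $\Lambda_\tau/500$ positions of the object holding her. Such a proposal has probability at most $1/\tau$ in each step. The probability of at least $c'y-2$ of them in $\tau$ steps is at most $Ce^{-cy}$. ∎

## 3 Results

The first result limits what any mechanism can achieve.

**Proposition 1 (Persistence of competition).** *There is a constant $c>0$ such that, if $k,d\ge1$ and $kd\le n/\log^4n$, then whp every $k$-fair matching has average rank at least $cn/(k\log^2n)$.*

The proof compares all $k$-fair matchings with one auxiliary process. An unmatched agent is worse off in the matching than in the process. I show that this discrepancy grows geometrically backward in time, until it is of the size of the market.

*Proof.* Let $\varepsilon>0$ be a small constant, and set
$$\delta=\varepsilon/\log n,\qquad\lambda=k/\delta^2,\qquad\tau_*=n^2/\lambda,\qquad b=\lambda/3000.$$

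**Step 1: The auxiliary process.** A proposal in position $r$ to an object with cutoff $x$ is treated as follows.

- If $r<x-k$, the proposer is accepted and held, and any previous holder is released.
- If $|r-x|\le k$, the proposer is rejected and any holder is released.
- If $r>x+k$, the proposer is rejected.

Thus a holder always outranks every other proposer to her object by more than $k$ places.

The process runs in *phases*. During a phase, free agents who have not yet been accepted in that phase propose, in any fixed order. The phase ends when no such agent remains. Hence every agent who is free at the end of a phase was accepted during that phase.

Run the process until time $2\tau_*$. By Lemma 2, whp
$$t_i\le Cn\log n/\lambda\le C\varepsilon\delta n\quad\text{for all }i,\tag{2}$$
so no agent exhausts her top.

An interval of time *renews* an object if the object accepts a proposer during the interval and has cutoff at least $b$ at its end. A pair $(i,s)$ is *open* at time $T$ if $\pi_s(i)<x_s(T)-k$. I claim that whp the following hold for all times and intervals within $[\tau_*,2\tau_*]$.

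**(A)** An interval of length $\theta\tau_*$, with $\delta\le\theta\le1$, renews at least $c\theta n$ objects. For each agent, at least half of the renewed objects lie outside her top.

**(B)** Every interval of length $C\delta\tau_*$ contains the end of a phase.

**(C)** Every agent forms open pairs with at least $c\lambda$ objects in her top.

**(D)** Every object is in the top of at most $n/5$ agents, and of at most half of the agents with position below $b$ at that object.

For (A), each step has probability at least $c\lambda/n$ of landing in a position in $[b,2b]$ at an object with cutoff above $3b$. Such a proposal is accepted, and this can happen only once per object. Consider the first $c\theta n$ objects at which it happens. The number of subsequent proposals to their positions below $b$ during the interval is dominated by a binomial variable with mean $\theta\tau_*\cdot c\theta n\cdot2b/n^2\le c\theta n/1500$. Most of these objects are therefore renewed.

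By (2), a given agent has tried at most a tenth of the renewed objects when the interval ends. The rest of her top is a uniformly random subset containing at most a tenth of her untried objects. Chernoff and union bounds give (A).

For (B), the second rule applies with probability at most $3k/n$ per step, so whp it applies at most $10\delta^2n$ times. Every object has received a proposal by time $\tau_*$. From then on, at most $d+10\delta^2n\le11\delta^2n$ agents are free.

Take two consecutive intervals of length $\theta\tau_*$, where $\theta=C'\delta$, and fix $c\theta n$ objects renewed by the first. Say that one of them is hit when it receives a proposal in a position below $b$. Until half are hit, (1) and (2) show that each step of the second interval hits a new one with probability at least $c\theta\lambda/n$. So at least $c\theta^2n$ are hit, and each of these has released an agent accepted in the first interval. If no phase ends in either interval, these agents are distinct and still free. This is impossible for a large constant $C'$.

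For (C), condition on the history and reveal an agent's next $n/20$ proposals. Each is open with conditional probability at least $c\lambda/n$. Since $\lambda\ge\log^2n$, Chernoff and union bounds apply. They also give (D), because preferences and priorities are independent.

**Step 2: Comparison with a matching.** Fix a $k$-fair matching $\mu$ and a time $T\in[\tau_*,2\tau_*]$. Define:

- $A_T$, the set of agents who have not yet proposed to $\mu(i)$, including those unmatched under $\mu$;
- $w_T$, the number of free agents in $A_T$;
- $E_T$, the number of open pairs $(i,s)$ such that $s$ is in $i$'s top and she prefers it to $\mu(i)$.

Suppose that $(i,s)$ is counted in $E_T$, or that $s$ holds an agent $i\in A_T$. In both cases $i$ prefers $s$ to $\mu(i)$, so the recipient $j$ of $s$ has $\pi_s(j)\le\pi_s(i)+k$. In both cases this implies that $j$ has not proposed to $s$. Hence
$$j\in A_T\quad\text{and}\quad\pi_s(j)\le x_s(T)+k.\tag{3}$$

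For $T'<T$, we also have
$$E_{T'}\ge E_T+\#\{i\in A_T:\ i\text{ is accepted during }(T',T]\}.\tag{4}$$
Indeed, pairs open at $T$ are open at $T'$. Each such acceptance supplies a further pair that is counted at $T'$ but not at $T$.

Call an agent *deep* if $\mu$ does not assign her an object in her top. By (C), each deep agent contributes at least $c\lambda$ to $E_T$. Since unmatched agents are deep,
$$E_T\ge c\lambda,\qquad\#\{\text{deep agents}\}\le E_T/200.\tag{5}$$

If $i\in A_T$ is not deep and $\mu(i)$ holds an agent $i'\in A_T$ at time $T$, call $i'$ the *successor* of $i$. This partial map is injective and has no fixed point. It splits $A_T$ into paths and cycles. By (3), the first agent of a path is either free or held by an object whose recipient is deep. The number $v$ of paths thus satisfies
$$v\le w_T+E_T/200.\tag{6}$$

**Step 3: Growth.** I claim that, for a small absolute constant $e_0$, the following holds whp. For every $T\in[3\tau_*/2,2\tau_*]$ and every $k$-fair $\mu$ with $E_T\le e_0n$,
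$$w_T\ge E_T/200\quad\text{or}\quad E_{T-\theta\tau_*}\ge2E_T,\qquad\text{where }\theta=\max\{\delta,(E_T/n)^{1/20}\}.\tag{7}$$

Fix $T$, condition on the history up to $T$, and keep the cutoffs at their time-$T$ values. Fix also the values $a=|A_T|$, $E=E_T$ and $v$, and put $L=\log(n/E)$. By (5) and (6), it suffices to treat $E\ge c\lambda$ and $v\le E/100$. Below, "renewed" refers to the interval $(T-\theta\tau_*,T]$.

Call a cell $(s,r)$ *relevant* if $r\le x_s+k$. A relevant cell is *open* if $r<x_s-k$, and a *tie* otherwise. A *draw* for an agent reveals her further proposals, within her top, until one lands in a relevant cell.

While only entries in agents' tops are revealed, (A), (D) and Lemma 1 guarantee three things. All $t_s$ are at most $n/5$. Between $cn\lambda$ and $Cn\lambda$ relevant cells are available to the current agent. At least $c\theta n\lambda$ of them belong to renewed objects. Abort the exploration if one of these observable conditions fails, or if a draw runs past the agent's top.

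By (1), the conditional probability that a draw is completed with a given outcome is bounded as follows. The third row uses Cauchy–Schwarz and Lemma 1(b).

| Outcome | Upper bound |
|---|---|
| A tie | $C\delta^2$ |
| A specified object $s$ | $C(x_s+k)/(n\lambda)$ |
| An object in a specified set of size at most $a$ | $C\sqrt{a/n}$ |
| An object that is not renewed | $1-c\theta$ |

Given $\mu$, explore $A_T$ along its paths and then its cycles. Start each cycle at its lowest-labelled agent, and order the paths, and likewise the cycles, by their first agents. For an agent with a successor, draw until reaching $\mu(i)$, which is relevant by (3). For the last agent of a path, draw until all her pairs counted in $E$ have appeared.

This exploration is specified by a *recipe* with three parts:

1. the first agents of the $v$ paths and of the cycles, say $y$ in number;
2. the lengths of the paths and cycles;
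3. a word with $a$ letters "end," $E$ letters "open," and some number $z$ of letters "tie."

The letters "open" and "tie" stand for draws at objects that the agent prefers to $\mu(i)$. For an agent with a successor, "end" stands for the draw that reveals $\mu(i)$ and so identifies the successor. For the last agent of a path, it involves no draw. A recipe can be executed without knowing $\mu$, so a union bound over recipes covers all matchings.

If a recipe comes from a matching, its $z$ tie draws must be ties. Its $y$ cycle-closing draws must reach the objects that hold the first agents of the cycles. Let the *weight* of the recipe be the product of the corresponding bounds in the table.

To sum the weights, note the following. There are at most $\binom Nv$ choices of first agents for the paths, and at most $\binom av\binom ay$ choices of lengths. The cycle-closing factors, summed over the first agents of the cycles, give at most $C^y/y!$. There are $\binom{a+E}{E}\binom{a+E+z}{z}$ words. Moreover,
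$$\sum_y\binom ay\frac{C^y}{y!}\le e^{2\sqrt{Ca}},\qquad\sum_z\binom{a+E+z}{z}(C\delta^2)^z=(1-C\delta^2)^{-(a+E+1)}.$$
For small $e_0$, we have $\binom Nv\binom av\le e^{0.03EL}$. The total weight $W$ therefore satisfies
$$\log W\le0.03EL+E\log\frac{e(a+E)}{E}+C\delta^2(a+E)+C\sqrt a.\tag{8}$$
Let $K$ be a large absolute constant, chosen before $e_0$. Both cases below use the fact that $\delta E\to\infty$.

*Case 1: $a\le KEL/\theta$.* Consider the $E+a-v-y$ draws marked "open" or "end" that do not close a cycle. By (3), their objects are assigned under $\mu$ to agents in $A_T$. So are the $y$ objects holding the first agents of the cycles. There are at most $a$ such objects in all. Hence at least $E-v\ge0.9E$ of these draws reach one of the $y$ objects or repeat the object of an earlier such draw.

For small $e_0$, we have $e(a+E)/E\le e^{0.06L}$ and $a/n\le e^{-0.94L}$. There are at most $e^{0.06EL}$ ways to designate $\lceil0.9E\rceil$ repeating draws. Requiring them to repeat contributes a factor of at most $(C\sqrt{a/n})^{0.9E}\le e^{-0.4EL}$. By (8), $\log W\le(0.09+o(1))EL$. The probability that any recipe meets these requirements is thus at most $e^{-EL/5}$.

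*Case 2: $a>KEL/\theta$.* Now (8) gives $\log W\le2EL+o(\theta a)$. Cycles have length at least two, so at least $a/3$ "end" draws do not close a cycle. Multiply by a factor $1/2$ whenever one of these draws reaches a renewed object, and by $0$ if it is aborted. By the last row of the table, each such draw has expected factor at most $1-c\theta/2$.

By Markov's inequality, the probability that some recipe meets its requirements while fewer than $E$ of these draws reach renewed objects is at most
$$W\,2^E(1-c\theta/2)^{a/3}\le e^{-EL}$$
for large $K$. Outside this event, at least $E$ agents of $A_T$ are held by renewed objects. They were accepted after time $T-\theta\tau_*$, so (4) gives $E_{T-\theta\tau_*}\ge2E$.

Since $E\ge c\log^2n$, a union bound over $T,a,E,v$ proves (7).

**Step 4: Conclusion.** Fix any $k$-fair $\mu$, and start at the last phase end before $2\tau_*$. At a phase end $T$ with $E_T\le e_0n$, apply (7). Under the first alternative, move to the preceding phase end. Every agent counted by $w_T$ was accepted in between, so (4) shows that $E$ grows by a factor of at least $1.005$. Under the second, move to the last phase end at or before $T-\theta\tau_*$, where $E$ has at least doubled.

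By (B), each move takes at most $(C\delta+(E_T/n)^{1/20})\tau_*$ units of time. Since $E$ grows geometrically, all the moves together take at most
$$C(\delta\log n+e_0^{1/20})\tau_*<\tau_*/2$$
for small $\varepsilon$ and $e_0$. So (7) remains applicable until $E$ exceeds $e_0n$. It follows that $E_{\tau_*}\ge e_0n$ for every $k$-fair $\mu$.

Finally, condition on the history at $\tau_*$. Suppose that such a $\mu$ has total rank at most $\xi n^2/\lambda$, where each unmatched agent counts as $n$ and $\xi$ is a small constant. Divide the untried part of each agent's top into blocks of length $\xi n/\lambda$. The pairs counted in $E_{\tau_*}$ are covered by an initial run of blocks for each agent, with at most $n+N$ blocks in total. There are at most $2^{4n}$ such selections.

In a fixed selection, each entry is open with conditional probability at most $C\lambda/n$, by (1) and (D). It contains $e_0n$ open pairs with probability at most $(C\xi/e_0)^{e_0n}$. For small $\xi$, whp no selection does. Every $k$-fair matching therefore has total rank above $\xi n^2/\lambda$. Unmatched agents contribute only $dn=o(n^2/\lambda)$, and the result follows. ∎

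The next result shows that this bound has the right order, including both logarithms.

**Proposition 2 (Attainability).** *There are constants $\varepsilon,C>0$ and a randomized polynomial-time algorithm with the following property. If $1\le k,d\le n^{\varepsilon}$, then whp the algorithm finds a $k$-fair matching with average rank at most $Cn/(k\log^2n)$.*

The algorithm stops DA early. It then conducts a hypothetical run in which both parties to a near tie are rejected. From this run it extracts a small, consistent set of rejections that excludes $d$ agents. It carries out only those rejections and repairs the resulting vacancies.

*Proof.* Let $\varepsilon>0$ be a small constant, and set
$$\lambda=\varepsilon k\log^2n,\quad\tau_0=n^2/\lambda,\quad\tau_1=n^2/\sqrt{\log n},\quad D=50\lambda\log n,\quad M=n^{0.96}.$$
Write $X\lesssim Y$ if $X\le n^{C\sqrt\varepsilon}Y$ for large $n$. In particular, $D\lesssim1$. Call a position *high* if it is at most $D$, and *low* otherwise. By Lemma 1, all cutoffs are high from time $\tau_0/2$ onward.

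**Step 1: Reserves.** Run DA for $\tau_0$ steps, one proposal at a time, letting a newly rejected or released agent propose next. By Lemma 2, whp nobody exhausts her top. Divide the last $2n^{1.97}=o(\tau_0)$ steps into $2M$ blocks of length $n^{1.01}$. Call a block *good* if:

1. its first half contains a proposal that lowers a cutoff by at most $k$;
2. its second half contains at least $cn^{0.01}$ acceptances in positions other than $1$;
3. no object that receives a high proposal in the block receives a second one in any of the $2M$ blocks.

Each step is of the kind in condition 1 with probability at least $c/n$, and likewise for condition 2. So each block meets these two conditions whp. The expected number of pairs of high proposals to a common object, over all blocks, is at most
$$(2n^{1.97})^2(2D/n)(2D/n^2)\lesssim n^{0.94}.$$
Hence whp at least $M$ blocks are good. Fix $M$ of them.

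In a good block, choose a proposal as in condition 1. Call its proposer the *source* and its object $s_0$. Let $s_1,\dots,s_m$ be the objects that accept proposals later in the block. Let $j_{h+1}$ be the agent displaced from $s_h$, and let $b_h$ be her position there. This chain is a *reserve*. At time $\tau_0$:

- $s_0$ holds the source, whose position lies in $[b_0-k,b_0)$;
- for $h\ge1$, $s_h$ holds $j_h$, whose position is less than $b_h$;
- everyone rejected or released by $s_h$ has position at least $b_h$.

The reserves have disjoint sets of objects, whose union $Z$ whp satisfies $|Z|\lesssim n^{0.97}$. Each reserve contains a set $Q$ of at least $cn^{0.01}$ objects at which position $1$ is unrevealed.

Call an agent *fresh* for $Q$ if she has tried at most half of $Q$ by time $\tau_0$. Chernoff and union bounds give, whp:

**(W)** For every $Q$ and every agent fresh for $Q$, any $n/\lambda$ consecutive entries of her list that are untried at $\tau_0$ include at least $|Q|/(4\lambda)$ objects of $Q$.

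**Step 2: The hypothetical run.** Release all $M$ sources and continue until time $\tau_1$. An agent is *active* if she has been released in this run, is free, and has not exhausted her top. At each step, a uniformly random active agent proposes.

A proposal to $Z$ is rejected *without revealing its position*. Statements about later cutoffs concern only objects outside $Z$. At such an object with cutoff $x$, a proposal in position $r$ is treated as follows.

- If $r>x$, the proposer is rejected.
- If $r<x-\kappa_\tau$, she is held, and any previous holder is released.
- If $x-\kappa_\tau\le r<x$, she is rejected and any holder is released. Call this a *split*.

I claim that, for a small absolute constant $\eta$, whp the number of active agents at every time $\tau\in[\tau_0,\tau_1]$ is at least
$$\phi_\tau=M/2+0.8\,\kappa_\tau u_\tau/n,\qquad\text{where }u_\tau=\min\{\tau-\tau_0,\eta\tau\}.\tag{9}$$

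The number of released agents who are free is $M$ plus the number of empty objects outside $Z$. By Lemma 1, there is a constant $K$ such that at each time $\sigma$ at most $2n/100$ objects have cutoffs outside $(\Lambda_\sigma/500,K\Lambda_\sigma]$. During the $u_\tau$ steps before $\tau$, mark an object when a split leaves it with cutoff at most $2K\Lambda_\tau$. Stop marking when there are $\kappa_\tau u_\tau/n$ marks.

Until then, each step marks a new object with probability at least $0.95\kappa_\tau/n$. Here rounding is harmless, since $\kappa_\tau$ is either the integer $k$ or tends to infinity. The number of later acceptances at marked objects is dominated by a binomial variable with mean at most $4K\eta\,\kappa_\tau u_\tau/n$. For small $\eta$, Chernoff bounds leave at least $0.9\kappa_\tau u_\tau/n-M/2$ empty objects, simultaneously for all $\tau$.

By Lemma 2, whp nobody exhausts her top by time $2\tau_0$, and only $o(n/\log^2n)$ agents do so by $\tau_1$. Since $\kappa_\tau u_\tau/n\ge cn/\log^2n$ after $2\tau_0$, this proves (9).

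The function $\phi$ is nondecreasing and at most $n$. It grows with slope $0.8k/n$ until time $\tau_0/(1-\eta)$, and afterwards $\phi_\tau\ge c\kappa_\tau\tau/n$. Summing over these two ranges gives, for $\tau_0\le\sigma\le\tau_1$,
$$\sum_{\tau=\sigma}^{\tau_1}\frac{\kappa_\tau}{n\phi_\tau}\le1.25\log\frac n{\phi_\sigma}+C\log\lambda,\tag{10}$$
$$\sum_{\tau=\tau_0}^{\tau_1}\frac1\tau\sqrt{\frac n{\phi_\tau}}\le C\sqrt{\lambda/k}+C\log\lambda\le C\sqrt\varepsilon\log n.\tag{11}$$
Inequality (11) is the reason for the choice of $\lambda$.

**Step 3: Dependence among rejections.** I record two kinds of *events* in the hypothetical run. An *arrival* is a high proposal outside $Z$. A *departure* is the rejection of such a proposal or the release of a holder, including a source. At most $2D$ events occur at any object.

Each departure outside $Z$ has a *witness*:

- For a released holder, it is the proposer who caused the release.
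- For a proposer rejected in a split, it is the agent who set the previous cutoff.
- For any other proposer rejected in position $r$, it is the first agent to have set a cutoff below $r$, counting from the holder at $\tau_0$.

In every case, the witness's position is at most the departing agent's position plus $k$.

The *parent* of an arrival is its agent's latest departure. The parents of a departure are the arrivals, at that object, of its agent and of its witness. A holder at $\tau_0$ has no arrival, and the release of a source has no parents. Ancestors and descendants of an event include the event itself.

Fix an event $e$ created at time $\sigma$. Call a free agent a *carrier* if her latest departure descends from $e$. When an arrival descending from $e$ lowers a cutoff from $x$, call all cells at that object with positions below $x$ *exposed*. A step can create a descendant of $e$ only if a carrier makes a high proposal or a proposal lands in an exposed cell.

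Define two counters, starting from $U=2$ and $V=D$. Add $1$ to $U$ when a carrier causes a split, and add $2$ when any proposal lands in an exposed cell. Add $x$ to $V$ when a carrier lowers a cutoff from $x$. Then $U$ bounds the number of carriers and $V$ bounds the number of exposed cells. By (1), (9) and Lemma 1, the conditional expected increments satisfy
$$\mathbb E\,\Delta U\le\frac{1.01\kappa_\tau}{n\phi_\tau}U+\frac{4V}{n^2},\qquad\mathbb E\,\Delta V\le\frac{C\Lambda_\tau^2}{n\phi_\tau}U.$$

Put $\beta_\tau=\sqrt{\phi_\tau/n}/\Lambda_\tau\le1$ and $Y_\tau=U_\tau+\beta_\tau V_\tau$. Since $\beta_{\tau+1}/\beta_\tau\le1+\kappa_\tau/(n\phi_\tau)+C/\tau$, we obtain
$$\mathbb E\,\Delta Y\le\rho_\tau Y_\tau,\qquad\text{where }\rho_\tau=\frac{1.01\kappa_\tau}{n\phi_\tau}+\frac C\tau\sqrt{\frac n{\phi_\tau}}.$$
Apart from the predictable term $(\beta_{\tau+1}-\beta_\tau)V_\tau$, the increment of $Y$ lies in $[0,2D]$.

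Set $\gamma_\sigma=1/(200D)$ and $\gamma_{\tau+1}=\gamma_\tau/(1+1.01\rho_\tau)$. Because $e^t\le1+1.01t$ on $[0,0.01]$, the sequence $\exp(\gamma_\tau Y_\tau)$ is a supermartingale. Thus $Y_{\tau_1}\le10\log n/\gamma_{\tau_1}$ except with probability $O(n^{-10})$. By (10) and (11), whp every event satisfies
$$Y_{\tau_1}\lesssim(n/\phi_\sigma)^{1.3}.\tag{12}$$

In particular, $U\lesssim n^{0.052}$ and $V\lesssim n^{0.052}$ throughout, since the counters are nondecreasing and $1/\beta_{\tau_1}\lesssim1$. A step creates at most three events, and it creates a descendant of $e$ with probability at most
$$\frac{2DU}{n\phi_\tau}+\frac{2V}{n^2}\lesssim n^{0.092-2}.$$
For small $\varepsilon$, whp every event therefore has at most $n^{0.1}$ descendants.

Call two events *related* if they have ancestors at a common object. There are at most $n(2Dn^{0.1})^2\lesssim n^{1.2}$ related pairs. An arrival at $s$ is a *collision* if its parent is related to an earlier event at $s$. Each step produces a collision with probability $\lesssim(n^{1.2}/M)(2D/n^2)$, so whp there are $\lesssim n^{0.24}$ collisions. Call their descendants *tainted*. There are $\lesssim n^{0.34}$ tainted events. The remaining events have the following property.

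**(U)** The ancestors of an untainted event include at most one departure from each object.

To see this, take a counterexample none of whose other ancestors is a counterexample. It must be a departure, say from $s$. If it is itself one of the two offending departures, then one of its parent arrivals descends from an earlier departure from $s$. That arrival is a collision. Otherwise, the two offending departures are ancestors of different parents, and the later parent is a collision. In both cases the event is tainted.

**Step 4: Choosing whom to exclude.** At time $\tau_1$, sample $dn^{\varepsilon}\lesssim1$ distinct active agents uniformly at random. Reveal their positions at all untried objects outside $Z$. By Lemma 1, each in turn has conditional probability at least
$$\prod_{s\notin Z}(1-2x_s/n)\ge e^{-C\sqrt{\log n}}$$
of beating none of these objects' cutoffs. Whp at least $d$ of them beat none. Choose $d$ such agents as *roots*.

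Let each root be rejected by all her remaining objects, recording new events by the rules of Step 3. The *certificate* is the set of ancestors of the roots' last departures. It has three properties whp.

*(i) It contains at most one departure from each object.* Form groups of events from the run up to $\tau_1$ as follows. Each sampled agent's latest departure forms one group. Each newly revealed high position contributes another group, consisting of all events at that object.

A given event belongs to a group with probability $\lesssim1/n$. Two given events belong to different groups with probability $\lesssim1/n^2$. By the counts in Step 3, whp no group contains a tainted event, and no two events in different groups are related. Whp the newly revealed high positions also lie at distinct objects.

Each old event in the certificate is an ancestor of a root's latest old departure or of a witness's arrival. These events lie in distinct groups. So (U) and the absence of related pairs exclude two old departures from one object. Two new departures are at distinct objects. Finally, suppose that the certificate has a new and an old departure from $s$. The old one belongs to the group of $s$, so it cannot be an ancestor of an event in another group. It is therefore an ancestor of the witness's arrival at $s$. That arrival is then a collision, a contradiction.

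*(ii) It involves $\lesssim n^{0.012}$ agents.* An event created at time $\sigma$ enters the certificate only if a sampled agent is one of its carriers or is newly revealed to occupy one of its exposed cells. By (12), this has probability
$$\lesssim n^{-1}(n/\phi_\sigma)^{1.3}\lesssim n^{0.012}/\phi_\sigma.$$
The expected sum of $1/\phi_\sigma$ over all events is at most $2+\sum_\tau6D/(n\phi_\tau)$, which is $\lesssim1$ by (10). Markov's inequality gives the claim.

*(iii) Its agents have low positions at all objects of $Z$ that they had not tried by $\tau_0$.* These positions have played no part in the construction. The probability that any is high is $\lesssim n^{0.012}|Z|D/n\lesssim n^{-0.018}$.

**Step 5: Building the matching.** In a *state*, each agent has *passed* an initial segment of her list, and is either free or held by the next object on it. An object $s$ is *safe* if it holds an agent $j$ with $\pi_s(j)\le\pi_s(i)+k$ for every $i$ who has passed $s$.

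Return to the DA state at time $\tau_0$, before the sources were released. Advance each agent in the certificate to her last event in it. All her earlier events also belong to the certificate. At each object outside $Z$, retain the best agent present. The others pass the object and become free.

Every object outside $Z$ is now safe. By (i), at most one agent has departed from it, and her witness is still present. So the retained agent has position at most the departed agent's position plus $k$. The original holder is either present or is that departed agent. Hence the retained position is also at most $x_s(\tau_0)+k$. This covers agents who passed the object by time $\tau_0$ and those with low positions.

Call a reserve *pending* if its source belongs to the certificate. By (iii), the following invariant holds:

- All objects outside pending reserves are safe.
- In a pending reserve, $s_0$ is empty and $s_h$ holds $j_h$ for $h\ge1$. For all $h\ge0$, everyone who has passed $s_h$ has position at least $b_h-k$.

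In particular, all occupied objects are safe. The number of free agents is $d$ plus the number of pending reserves, and the $d$ roots have passed every object.

While some free agent $i$ has not passed every object, let her try her next object $s$.

- If $s$ is outside the pending reserves, it keeps the better of $i$ and its holder. The other agent passes it.
- If $s=s_h$ is in a pending reserve and $\pi_s(i)\ge b_h$, then $i$ passes it.
- If $s=s_h$ is in a pending reserve and $\pi_s(i)<b_h$, then $i$ takes it. Agents $j_1,\dots,j_h$ move back to $s_0,\dots,s_{h-1}$, and their passed segments shrink accordingly. The reserve ceases to be pending.

Each move preserves the invariant. The third kind occurs at most $M$ times, and each other move adds a pass. So the procedure ends after polynomially many moves.

If an object is then empty, give it to the highest-priority agent who has passed it, and repeat. Such an agent exists because some agent is unmatched. Each repetition shortens a passed segment and keeps all occupied objects safe. At the end, all objects are safe and every free agent has passed them all. The resulting matching is $k$-fair.

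**Step 6: The average rank.** The total rank is at most the number of distinct agent–object pairs tried in Steps 1 and 5. Step 1 contributes $\tau_0$. Agents in the certificate contribute $\lesssim n^{1.012}$, which is $o(\tau_0)$.

For all other agents, the positions in $Z$ that were unrevealed at $\tau_0$ are still unrevealed when Step 5 begins. While a reserve is pending, each first visit by such an agent to an object of its set $Q$ reveals position $1$ with conditional probability at least $1/N$. If it does, the reserve ceases to be pending. Since $|Q|/\lambda$ exceeds a positive power of $n$, whp every reserve receives fewer than $n|Q|/(4\lambda)$ such visits while pending.

A move in Step 5 requires a free agent other than the roots, and hence a pending reserve. Take a reserve that is pending just before the last move, and let $Q$ be its set. By (W), the agents outside the certificate who are fresh for $Q$ have together traversed fewer than $n$ disjoint runs of $n/\lambda$ new entries. They have thus tried at most $(n+N)n/\lambda=O(\tau_0)$ new pairs.

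By Lemma 1(a), at most $4\tau_0/n$ agents are not fresh for $Q$. They try at most $4\tau_0$ pairs. The total rank is therefore $O(\tau_0)$, and the average rank is $O(n/\lambda)$. Every step runs in polynomial time. ∎

For larger thresholds, a simpler construction matches Proposition 1 up to logarithmic factors.

**Proposition 3 (All thresholds).** *If $d=1$ and $1\le k\le n$, then whp*
$$\frac{n}{k\log^4n}\le R_k\le\frac{12\,n\log n}{k}.$$

*Proof.* The lower bound follows from Proposition 1 when $k\le n/\log^4n$, and from $R_k\ge1$ otherwise. The upper bound follows from Proposition 2 when $k<\log^2n$.

For $k\ge\log^2n$, generate all rankings from independent uniform scores in $[0,1]$, with lower scores better. Discard one agent. Join each remaining agent to an object if her priority score there is at most $k/(2n)$ and her preference score for it is at most $4\log n/k$. Edges are independent and have probability $2\log n/n$. A random bipartite graph with $n$ vertices on each side and this edge probability has a perfect matching whp (Erdős and Rényi, 1964).

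By Chernoff bounds, whp each object has at most $k$ agents below the priority bound, and each agent has at most $12n\log n/k$ objects below the preference bound. The perfect matching is then $k$-fair and has the required average rank. ∎

## 4 Conclusion

This paper measures the value of bounded priority violations in uniformly random markets with a slight shortage of objects. With one extra agent, the best average rank falls from order $n/\log n$ to order $n/\log^2n$ as soon as adjacent priorities may be overruled. Up to a small power of $n$, it then falls in inverse proportion to the threshold. Small thresholds thus have real value, but only a nearly linear threshold restores the ranks of a balanced market.

The results are asymptotic, and the constants are far from optimized. I have not determined the exact order of $R_k$ when $k$ exceeds $n^{\varepsilon}$. The algorithm in Proposition 2 also takes reported preferences as given. Whether a strategyproof mechanism can capture the logarithmic gain from the first tolerated rank remains open.
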